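# Private Kemeny Rank Aggregation without Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Kemeny aggregation combines $n$ voters' rankings of $d$ items into the ranking with the fewest pairwise disagreements. Without privacy it has a polynomial-time approximation scheme (PTAS). Under differential privacy (DP), however, the known schemes have additive error that is larger, by a polynomial factor in $d$, than that of constant-factor algorithms. This paper closes the gap. We first give a PTAS whose additive error is optimal up to logarithms under pure, approximate and local DP. We then show that in the central model the additive error can be removed altogether. For every fixed $\xi>0$ and every input, our algorithm Adaptive-Kemeny finds a $(1+\xi)$-approximation with high probability in polynomial time. It needs $\tilde O(\sqrt d/\varepsilon)$ voters under $(\varepsilon,\delta)$-DP and $\tilde O(d/\varepsilon)$ voters under $\varepsilon$-DP, and both counts are optimal up to logarithms. The algorithm adapts an idea from user-level private preference learning: scale the noise to the concentration of the users.

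## 1 Introduction

Rank aggregation is used in voting, in search, and in comparing language model responses. A submitted ranking reveals $\binom d2$ preferences of one person, and all of them should be protected together.

Computing an optimal Kemeny ranking is NP-hard (Bartholdi et al., 1989), but there is a PTAS (Kenyon-Mathieu and Schudy, 2007). Private algorithms have been analyzed through an approximation ratio together with an additive error. Alabi et al. (2022) gave private PTASes, and also constant-factor algorithms with much smaller additive error. Hillebrand et al. (2026) improved the constant factor to 2. They also reduced the error of the central-model PTASes, but not to the level of the constant-factor algorithms. This leaves open whether a PTAS can reach that level. Moreover, an additive error can swamp the optimum exactly when the voters mostly agree.

We approach both issues with the idea behind the user-level private reward learning of Zhang et al. (2025), which builds on Asi and Liu (2024). That method tests with AboveThreshold whether the users' contributions are concentrated, removes outliers, and adds noise proportional to the concentration radius. There, concentration comes from averaging independent samples. Our rankings are arbitrary, but the objective itself supplies concentration: if a ranking has cost $F$, then all but an $\eta$ fraction of the voters lie within distance $F/\eta$ of it. Noise calibrated to this radius causes only a *relative* error. Our contributions are the following.

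1. We give a PTAS with the same additive error, up to logarithms, as the best constant-factor algorithms in all three privacy models (Theorem 1).
2. We give lower bounds showing that these errors are optimal up to logarithms (Theorem 2).
3. We develop Adaptive-Kemeny, which has no additive error once $n$ exceeds the lower bound by a polylogarithmic factor, for fixed $\xi$ (Theorems 3 and 4).

| | Ratio | $\varepsilon$-DP | $(\varepsilon,\delta)$-DP | Local DP |
|---|---|---|---|---|
| Alabi et al. | $1+\xi$ | $d^4/(\varepsilon n)$ | $d^3/(\varepsilon n)$ | $d^3/(\varepsilon\sqrt n)$ |
| Hillebrand et al. | $2$ | $d^3/(\varepsilon n)$ | $d^{2.5}/(\varepsilon n)$ | $d^{2.5}/(\varepsilon\sqrt n)$ |
| Theorem 1 | $1+\xi$ | $d^3/(\varepsilon n)$ | $d^{2.5}/(\varepsilon n)$ | $d^{2.5}/(\varepsilon\sqrt n)$ |
| Theorem 4 | $1+\xi$ | $0$ if $n\gtrsim d/\varepsilon$ | $0$ if $n\gtrsim\sqrt d/\varepsilon$ | – |

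*Table 1: Additive errors for fixed $\xi$, omitting logarithms. Every ranking costs less than $d^2$, so the central-model bounds in the first three rows are trivial below the thresholds in the last row.*

## 2 Related Work

**Private ranking.** Hay et al. (2017) proposed private rank aggregation algorithms. The closest results to ours are those of Alabi et al. (2022) and Hillebrand et al. (2026). Cai et al. (2025) and Xia and Gu (2026) study a different problem, in which comparisons come from a statistical model.

**Noise scaled to concentration.** Besides Zhang et al. (2025) and Asi and Liu (2024), we draw on Haghifam et al. (2024). They combine a private quantile radius with localization to get multiplicative guarantees for the Euclidean geometric median, a convex problem. Repeatedly approximating ranking costs relative to the current solution is due to Ailon et al. (2014), in non-private active learning.

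**Perturbation and projection.** Projecting a noisy answer onto a feasible set is a standard technique (Gupta et al., 2012; Nikolov et al., 2013). Noise adapted to a norm goes back to Hardt and Talwar (2010), and d'Orsi and Novikov (2026) use the nuclear norm for covariance estimation. The main ingredient we add is an efficiently computable norm in which a ranking with $R$ inversions has size $\tilde O(\sqrt{dR})$.

## 3 Preliminaries

### 3.1 Kemeny Aggregation

The Kendall distance $K(\pi,\sigma)$ counts the pairs that two rankings order differently. It is a metric. Given rankings $\sigma_1,\dots,\sigma_n$, let
$$F(\pi)=\frac1n\sum_{i=1}^nK(\pi,\sigma_i),\qquad \mathrm{OPT}=F(\pi^*)=\min_\pi F(\pi).$$
Averaging the triangle inequality gives
$$K(\pi,\pi')\le F(\pi)+F(\pi').\tag{1}$$

For the upper bounds we assume $d=2^L$ with $L\ge1$. Otherwise, append dummy items to every ranking in a common order and delete them from the output.

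Fix a *center* ranking $\pi_0$ and number the items in its order. For $a<b$, let $X^\pi_{ab}=1$ if $\pi$ puts $b$ before $a$, and let $X^\pi_{ab}=0$ otherwise. For an array $Q\in[0,1]^{\binom d2}$ define
$$F_Q(\pi)=\sum_{a<b}|X^\pi_{ab}-Q_{ab}|=\|Q\|_1+K(\pi,\pi_0)-2\langle X^\pi,Q\rangle.\tag{2}$$
Then $F=F_{\bar Q}$ for $\bar Q=\frac1n\sum_iX^{\sigma_i}$. Minimizing $F_Q$ is the weighted feedback arc set problem in which the two weights of each pair sum to one.

**Fact 1** (Kenyon-Mathieu and Schudy, 2007). *For each fixed $\zeta>0$, a polynomial-time algorithm takes $Q\in[0,1]^{\binom d2}$ and returns $\pi$ with $F_Q(\pi)\le(1+\zeta)\min F_Q$. Keeping the best of $O(\Lambda)$ runs makes its failure probability at most $e^{-\Lambda}$.*

### 3.2 Differential Privacy

**Definition 1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all events $O$ and all inputs $D,D'$ that differ in one voter's entire ranking. For $\delta=0$ we write $\varepsilon$-DP. In the non-interactive *local* model, each voter sends a single $\varepsilon$-DP message.

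We use basic adaptive composition and two mechanisms from Dwork and Roth (2014).

- **Gaussian mechanism.** For a vector with $\ell_2$-sensitivity $S$, Gaussian noise of standard deviation $S\sqrt{2\log(1.25/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-DP.
- **AboveThreshold.** Add $\mathrm{Lap}(2/\varepsilon)$ to a threshold and $\mathrm{Lap}(4/\varepsilon)$ to each of a sequence of sensitivity-one queries. Reporting the first query that falls below the threshold is $\varepsilon$-DP.

Throughout, $\varepsilon,\xi,\beta\in(0,1)$, $T=L+1$ and $\Lambda=\log(6dT/\beta)$. The letters $C,c$ denote positive absolute constants.

## 4 Aggregation with Worst-case Noise

Adding noise to $\bar Q$ pushes its entries out of $[0,1]$, where Fact 1 no longer applies. Clipping them back one at a time introduces biases that can add up over $\binom d2$ pairs. We instead return to the unit cube in a norm that preserves cancellations.

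### 4.1 Perturb and Project

Halve $\{1,\dots,d\}$ recursively. Each pair of sibling intervals $I,I'$ of length $s$ defines a *block* $B=I\times I'$ with side $s_B=s$. The $d-1$ blocks partition the pairs $a<b$, and $\sum_Bs_B=dL/2$. Using the nuclear and operator norms of the blocks, define
$$N(X)=\sum_B\sqrt{s_B}\,\|X_B\|_*,\qquad N^*(Y)=\max_B\frac{\|Y_B\|_{\rm op}}{\sqrt{s_B}}.$$
By duality, $|\langle X,Y\rangle|\le N(X)N^*(Y)$.

**Lemma 1.** *Every ranking $\pi$ satisfies $N(X^\pi)\le L^2\sqrt{d\,K(\pi,\pi_0)}$.*

For pure DP we need noise that hides shifts of small nuclear norm.

**Lemma 2.** *Let $G\in\mathbb R^{s\times(2s+1)}$ and $G'\in\mathbb R^{(2s+1)\times s}$ have independent standard Gaussian entries. The density $p$ of $GG'$ satisfies $p(Z+V)\ge e^{-\|V\|_*}p(Z)$ for all $Z,V$.*

> **Algorithm 1: Release$(\pi_0,\rho,\varepsilon',\delta')$**
>
> 1. *Remove outliers.* With center $\pi_0$, set $Q=\frac1n\sum_{i:\,K(\sigma_i,\pi_0)\le\rho}X^{\sigma_i}$.
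> 2. *Add noise.* Set $\tilde Q=Q+Z$, where:
>    - If $\delta'=0$, the blocks $Z_B=b\,s_B^{-1/2}GG'$ are drawn independently, with $b=2L^2\sqrt{d\rho}/(\varepsilon'n)$. Put $\gamma=25\Lambda b$.
>    - If $\delta'>0$, the entries are independent $\mathcal N(0,\nu^2)$, with $\nu=2\sqrt{2\rho\log(1.25/\delta')}/(\varepsilon'n)$. Put $\gamma=4\sqrt\Lambda\,\nu$.
> 3. *Project.* Return $\hat Q$ minimizing $N^*(\hat Q-\tilde Q)$, to additive accuracy $\gamma$, over $\{\hat Q\in[0,1]^{\binom d2}:\|\hat Q\|_1\le\rho\}$.

Step 3 minimizes an efficiently computable norm over an explicit polytope, so it takes polynomial time. If $\rho=0$, it returns $\hat Q=Q=0$.

**Lemma 3.** *Algorithm 1 is $(\varepsilon',\delta')$-DP. With probability at least $1-2de^{-\Lambda}$,*
$$|\langle X^\pi,\hat Q-Q\rangle|\le\alpha\sqrt{\rho\,K(\pi,\pi_0)}\quad\text{for all }\pi,\tag{3}$$
*where*
$$\alpha=\frac{150\,\Lambda L^4d}{\varepsilon'n}\quad(\delta'=0),\qquad \alpha=\frac{24L^2\sqrt{2d\Lambda\log(1.25/\delta')}}{\varepsilon'n}\quad(\delta'>0).$$

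An arbitrary center and the worst-case radius $\rho=d^2$ already close the gap described in the introduction.

**Theorem 1.** *For every fixed $\xi$, there are polynomial-time private algorithms that return $\hat\pi$ with $F(\hat\pi)\le(1+\xi)\mathrm{OPT}+E$ with probability at least $1-\beta$, where:*

- *under $\varepsilon$-DP, $E=C\Lambda L^4d^3/(\varepsilon n)$;*
- *under $(\varepsilon,\delta)$-DP, $E=CL^2\sqrt{\Lambda\log(2/\delta)}\,d^{5/2}/(\varepsilon n)$;*
- *under non-interactive local $\varepsilon$-DP, $E=CL^2\sqrt\Lambda\,d^{5/2}/(\varepsilon\sqrt n)$.*

### 4.2 Lower Bound of Private Kemeny Aggregation

Lower bounds of the following kind, at constant accuracy, go back to Alabi et al. (2022). We give a self-contained version using standard packing and fingerprinting arguments (Hardt and Talwar, 2010; Steinke and Ullman, 2017).

**Theorem 2.** *Let $d\ge C$ and $\xi\le1/64$. Suppose that an algorithm satisfies $\mathbb EF(\hat\pi)\le(1+\xi)\mathrm{OPT}+\xi d^2$ on every input with $n$ voters. Then:*

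- *if it is $\varepsilon$-DP, $n\ge cd/(\xi\varepsilon)$;*
- *if it is $(\varepsilon,\delta)$-DP with $\delta\le1/(48n)$, $n\ge c\sqrt d/(\xi\varepsilon)$;*
- *if it is non-interactive and locally $\varepsilon$-DP, $n\ge cd/(\xi\varepsilon^2)$.*

**Remark 1.** Fix $\xi$ and take $n$ just below these thresholds. This shows that the coefficients of $1/n$ and $1/\sqrt n$ in Theorem 1 are optimal up to logarithms. It does not rule out faster decay for larger $n$, which would matter when voters largely agree. For example, if $\mathrm{OPT}\approx d$, Theorem 1 gives a constant ratio under approximate DP only when $n\gtrsim d^{3/2}/\varepsilon$.

## 5 Main Method

The error in (3) shrinks with the radius $\rho$ and with the distance from the center. Adaptive-Kemeny exploits both. Each phase finds a radius around the current ranking that contains most voters, calls Algorithm 1 at that radius, and moves the center to a near-optimal ranking for the released weights.

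> **Algorithm 2: Adaptive-Kemeny**
>
> Set $\eta=\xi/400$, $\varepsilon'=\varepsilon/(2T)$ and $\delta'=\delta/T$. Let $\pi_0$ be any fixed ranking. For $t=1,\dots,T$:
>
> 1. *Test concentration.* Run AboveThreshold with budget $\varepsilon'$ and threshold $2\eta n$ on
> $$u_j=\#\{i:K(\sigma_i,\pi_{t-1})\ge2^j\},\qquad j=0,1,\dots,2L.$$
> Let $j$ be the reported index, or $2L$ if there is none. Set $\rho=2^j-1$.
> 2. *Release.* Set $\hat Q=\mathrm{Release}(\pi_{t-1},\rho,\varepsilon',\delta')$.
> 3. *Move the center.* Obtain $\pi_t$ by applying Fact 1 to $\hat Q$ with $\zeta=\eta^2$.
>
> Return $\pi_T$.

Removing voters is harmless for the following reason. By the triangle inequality, one voter affects $F(\pi)-F(\pi_{t-1})$ by at most $K(\pi,\pi_{t-1})/n$, however distant that voter is. So the bias from outlier removal is a relative error, just like the noise.

**Theorem 3.** *For every $\delta\in[0,1)$, Algorithm 2 is $(\varepsilon,\delta)$-DP. It runs in polynomial time for fixed $\xi$.*

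**Theorem 4.** *Suppose that*
$$n\ge\frac{C\Lambda L^5\,d}{\varepsilon\,\xi^{3/2}}\quad(\delta=0),\qquad\text{or}\qquad n\ge\frac{C\Lambda L^3\sqrt{d\log(2T/\delta)}}{\varepsilon\,\xi^{3/2}}\quad(\delta>0).$$
*Then on every input, with probability at least $1-\beta$,*
$$F(\pi_T)\le(1+\xi)\,\mathrm{OPT}.$$

**Remark 2.** With $\beta=\xi\le1/64$, Algorithm 2 meets the accuracy hypothesis of Theorem 2. Hence, for fixed $\xi$, the number of voters needed is $\tilde\Theta(d/\varepsilon)$ under pure DP and $\tilde\Theta(\sqrt d/\varepsilon)$ under approximate DP with $\delta\le1/(48n)$. Since the requirement is linear in $\log(1/\beta)$, the additive error in expectation can be made to decay exponentially in $n$ beyond these thresholds.

## 6 Conclusion

We showed that a private PTAS for Kemeny aggregation needs no more additive error than a constant-factor algorithm, up to logarithms. In the central model, scaling the noise to the voters' concentration removes the additive error with a nearly optimal number of voters.

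## 7 Limitations

Theorem 4 depends on $\xi^{-3/2}$, whereas Theorem 2 gives $\xi^{-1}$, so optimality is claimed only for fixed $\xi$. The logarithmic factors are not optimized. In the local model we prove only the additive guarantee. The algorithms assume exact sampling of continuous noise and inherit the large running time of Fact 1, and we report no experiments.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Fix a block $B$ of side $s$ in which $X^\pi$ has $R_B$ ones. Row $a$ marks the columns that $\pi$ places before $a$, so the supports of the rows are nested. Sort the rows so that their sizes satisfy $\lambda_1\ge\dots\ge\lambda_s$.

For $0\le i\le\log_2s\le L-1$, let $M_i$ consist of rows $2^i,\dots,2^{i+1}-1$, padded with zero rows if necessary. It has $2^i$ rows and at most $\lambda_{2^i}$ nonzero columns. The ones in each column form an initial segment of the rows. Using binary expansion, split this segment into aligned dyadic intervals, with at most one of each length $1,2,\dots,2^i$.

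For a fixed length, group the columns by the interval they use. This gives all-ones rectangles with pairwise disjoint row sets and pairwise disjoint column sets. A $p\times q$ all-ones rectangle has nuclear norm $\sqrt{pq}$. By Cauchy–Schwarz, these rectangles have total nuclear norm at most $\sqrt{2^i\lambda_{2^i}}$. There are at most $L$ lengths, so
$$\|M_i\|_*\le L\sqrt{2^i\lambda_{2^i}}.$$

Monotonicity gives $2^i\lambda_{2^i}\le2\sum_{2^{i-1}<r\le2^i}\lambda_r$, and hence $\sum_i2^i\lambda_{2^i}\le2R_B$. Applying Cauchy–Schwarz over $i$ yields $\|X^\pi_B\|_*\le L^{3/2}\sqrt{2R_B}$. Applying it over the blocks yields
$$N(X^\pi)\le\sqrt2\,L^{3/2}\Big(\sum_Bs_B\Big)^{1/2}\Big(\sum_BR_B\Big)^{1/2}=L^2\sqrt{d\,K(\pi,\pi_0)}.\qquad\square$$

### A.2 Proof of Lemma 2

The matrix $A=GG^\top$ is Wishart with $2s+1$ degrees of freedom. Its density on $\{A\succ0\}$ is proportional to $\det(A)^{s/2}e^{-\operatorname{tr}A/2}$. Given $G$, the $s$ columns of $GG'$ are independent $\mathcal N(0,A)$ vectors, whose joint density contains the factor $\det(A)^{-s/2}$. The determinants cancel, so
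$$p(Z)\propto\int_{A\succ0}e^{-h(A,Z)}\,dA,\qquad h(A,Z)=\tfrac12\operatorname{tr}A+\tfrac12\operatorname{tr}(Z^\top A^{-1}Z).$$

Since $\operatorname{tr}(Z^\top A^{-1}Z)=\sup_Y\{2\langle Y,Z\rangle-\operatorname{tr}(Y^\top AY)\}$, the function $h$ is a supremum of linear functions of $(A,Z)$. It is therefore subadditive. For any $A'\succ0$,
$$\int_{A\succ0}e^{-h(A,Z+V)}dA\ \ge\int_{A\succ0}e^{-h(A+A',Z+V)}dA\ \ge\ e^{-h(A',V)}\int_{A\succ0}e^{-h(A,Z)}dA.$$
Take $A'=(VV^\top+rI)^{1/2}$ and let $r\downarrow0$. Then $h(A',V)\to\|V\|_*$. $\square$

### A.3 Proof of Lemma 3

The case $\rho=0$ is trivial, so assume $\rho>0$.

**Privacy.** Whether a voter is kept depends only on that voter's ranking and on the public pair $(\pi_0,\rho)$. By Lemma 1, replacing one voter changes $Q$ by an array $V$ with $N(V)\le2L^2\sqrt{d\rho}/n$. Lemma 2, applied to each block, bounds the log-ratio of the densities of $\tilde Q$ by $N(V)/b\le\varepsilon'$. For $\delta'>0$, the $\ell_2$-sensitivity is at most $2\sqrt\rho/n$, and the Gaussian mechanism applies. Step 3 is post-processing.

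**Accuracy.** A standard Gaussian $p\times q$ matrix has operator norm at most $\sqrt p+\sqrt q+\sqrt{2\Lambda}$, except with probability $e^{-\Lambda}$ (Davidson and Szarek, 2001). This bound is at most $4\sqrt{s\Lambda}$ for an $s\times s$ matrix and at most $5\sqrt{s\Lambda}$ for each of $G,G'$. A union bound gives $N^*(Z)\le\gamma$ with probability at least $1-2de^{-\Lambda}$.

The array $Q$ is feasible in Step 3. So on this event $N^*(\hat Q-\tilde Q)\le2\gamma$, and therefore $N^*(\hat Q-Q)\le3\gamma$. By duality and Lemma 1,
$$|\langle X^\pi,\hat Q-Q\rangle|\le3\gamma L^2\sqrt{d\,K(\pi,\pi_0)}.\tag{4}$$
Substituting $\gamma$ gives (3). $\square$

### A.4 Proof of Theorem 1

**Central model.** Run Algorithm 1 with any fixed center, radius $\rho=d^2$ and budget $(\varepsilon,\delta)$. No voter is removed, so $Q=\bar Q$. The all-ones array equals $X^\pi$ when $\pi$ is the reversal of the center. Thus (2) and (3) give $|F_{\hat Q}(\pi)-F(\pi)|\le3\alpha d^2$ for all $\pi$. Applying Fact 1 with $\zeta=\xi$ gives
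$$F(\hat\pi)\le(1+\xi)(\mathrm{OPT}+3\alpha d^2)+3\alpha d^2\le(1+\xi)\mathrm{OPT}+9\alpha d^2.$$
The failure probability is at most $(2d+1)e^{-\Lambda}\le\beta$.

**Local model.** We replace Step 2 by a Gaussian version of the randomizer of Duchi et al. (2018). Let $\tau=\tanh(\varepsilon/2)$. Voter $i$ sets $v=X^{\sigma_i}/d$, so that $\|v\|_2\le1$, and draws a standard Gaussian array $g$. The voter sends $g$ with probability $\frac12(1+\tau\|v\|_2\operatorname{sgn}\langle g,v\rangle)$, and sends $-g$ otherwise.

Relative to the standard Gaussian, the message $y$ has density $1+\tau\|v\|_2\operatorname{sgn}\langle y,v\rangle$. It is $\varepsilon$-DP because $(1+\tau)/(1-\tau)=e^\varepsilon$. Its mean is $\tau\sqrt{2/\pi}\,v$. Since the relative density is at most 2, every unit linear form of $y$ is $O(1)$-sub-Gaussian.

Let $\tilde Q$ be the average message multiplied by $d\sqrt{\pi/2}/\tau$. Every unit linear form of $Z=\tilde Q-\bar Q$ is centered and $O(d/(\varepsilon\sqrt n))$-sub-Gaussian. The operator norm of an $s\times s$ block is at most twice the maximum of $9^{2s}$ such forms, taken from $1/4$-nets of the sphere. Hence, with probability at least $1-de^{-\Lambda}$,
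$$N^*(Z)\le\gamma:=\frac{Cd\sqrt\Lambda}{\varepsilon\sqrt n}.$$
Now (4) gives (3) with $\alpha=O(L^2\sqrt{d\Lambda}/(\varepsilon\sqrt n))$, and the central argument applies. $\square$

### A.5 Proof of Theorem 2

**Reduction to the cube.** Let $m=\lfloor d/4\rfloor$. For $x\in\{\pm1\}^m$, the ranking $\sigma_x$ places items $a_j,b_j$ in positions $j$ and $d+1-j$, with $a_j$ first exactly when $x_j=1$. The remaining items fill the middle in a fixed order.

Let group $j$ consist of the pairs that contain $a_j$ or $b_j$ and lie within positions $j,\dots,d+1-j$. The groups are disjoint, and group $j$ has $W_j=2(d-2j)+1\ge d$ pairs. Their orientations depend only on $x_j$, and all of them reverse when $x_j$ flips.

Given the output $\hat\pi$, let $y_j\in[-1,1]$ be the fraction of group $j$ that it orients as for $x_j=1$, minus the remaining fraction. If the voters' vectors have average $z$, then
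$$F(\hat\pi)\ge\tfrac12\sum_jW_j(1-y_jz_j),\qquad \mathrm{OPT}\le\tfrac12\sum_jW_j(1-|z_j|).$$
The expected excess cost is at most $\frac32\xi d^2$, so $\mathbb E[\|z\|_1-\langle y,z\rangle]\le3\xi d\le16\xi m$.

Let $t$ be the least integer that is at least $64\xi n$ and has the parity of $n$. Then $1\le t\le n$ and $t<64\xi n+2$. Use $t$ active voters with average $\bar x$, and split the others equally between the all-ones vector and its negative. Then $z=t\bar x/n$, and
$$\mathbb E\langle y,\bar x\rangle\ge\|\bar x\|_1-m/4.\tag{5}$$
Each lower bound on $t$ below exceeds 4 for large $d$, in which case $n\ge t/(128\xi)$. It therefore suffices to bound $t$.

**Pure DP.** Give all active voters the same uniformly random $x$. By (5) and Markov's inequality, the event $\langle y,x\rangle\ge m/2$ has probability at least $1/2$. If the active voters instead hold a fixed vector, then $y$ is independent of $x$, and Hoeffding's inequality bounds this probability by $e^{-m/8}$. Group privacy gives $1/2\le e^{\varepsilon t-m/8}$, so $t\ge cd/\varepsilon$.

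**Local DP.** Compare the joint laws of $x$ and the messages in the same two experiments. Their KL divergence is at most $t\varepsilon(e^\varepsilon-1)\le2t\varepsilon^2$. By data processing applied to the same event, it is at least $m/16-\log2$. So $t\ge cd/\varepsilon^2$.

**Approximate DP.** Draw $p$ uniformly from $[-1,1]^m$. Given $p$, draw the active vectors $x_1,\dots,x_t$ independently, with independent coordinates and mean $p$. Then $\mathbb E\|\bar x\|_1\ge\mathbb E\|p\|_1=m/2$, and the posterior mean of $p$ is $t\bar x/(t+2)$. By (5),
$$\sum_{i=1}^t\mathbb E\langle y,x_i-p\rangle=\frac{2t}{t+2}\,\mathbb E\langle y,\bar x\rangle\ge\frac m6.$$

Let $y'$ be the output when $x_i$ is replaced by a fixed vector. Given $p$, it is independent of $x_i$. So $\langle y',x_i-p\rangle$ has mean zero and expected absolute value at most $\sqrt m$. Both inner products are bounded by $2m$ in absolute value. Applying DP to their positive and negative parts gives
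$$\mathbb E\langle y,x_i-p\rangle\le2\varepsilon\sqrt m+4\delta m.$$
Since $4\delta mt\le m/12$, we obtain $t\ge\sqrt m/(24\varepsilon)$. $\square$

### A.6 Proof of Theorem 3

Given the earlier outputs, the center is fixed and each $u_j$ has sensitivity one. Thus Step 1 is $\varepsilon'$-DP. Step 2 is $(\varepsilon',\delta')$-DP by Lemma 3, and Step 3 is post-processing. Composition over the $T$ phases gives $(2T\varepsilon',T\delta')=(\varepsilon,\delta)$. There are $O(\log d)$ phases, and each takes polynomial time for fixed $\xi$. $\square$

### A.7 Proof of Theorem 4

For large enough $C$, the hypothesis implies $\alpha\le\eta^{3/2}$ and $\eta n\varepsilon'\ge8\Lambda$. Consider the following events in each phase:

- all $2L+2$ Laplace variables have magnitude less than $\eta n/2$;
- inequality (3) holds;
- the algorithm of Fact 1 succeeds.

Conditionally on the past, they all hold except with probability $(2L+2+2d+1)e^{-\Lambda}\le\beta/T$. Assume that they hold in every phase.

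Fix a phase $t$, and write $F_0=F(\pi_{t-1})$ and $K_\pi=K(\pi,\pi_{t-1})$.

**The radius.** Markov's inequality gives $u_j\le nF_0/2^j$. AboveThreshold stops no later than the first $j$ with $u_j\le\eta n$, and such a $j$ exists because $u_{2L}=0$. If $F_0\le\eta$, this gives $\rho=0$. Otherwise it gives $2^j<2F_0/\eta$. In both cases
$$\rho\le2F_0/\eta.\tag{6}$$
At the stopping index we have $u_j\le3\eta n$, so at most $3\eta n$ voters are removed.

**Relative accuracy.** Every entry of $\bar Q-Q$ lies in $[0,3\eta]$, so $|\langle X^\pi,\bar Q-Q\rangle|\le3\eta K_\pi$. By (3) and (6),
$$|\langle X^\pi,\hat Q-Q\rangle|\le\eta\sqrt{2F_0K_\pi}\le\eta(F_0+K_\pi).$$
Define $e(\pi)=[F_{\hat Q}(\pi)-\|\hat Q\|_1]-[F(\pi)-F_0]$. By (2), $e(\pi)=2\langle X^\pi,\bar Q-\hat Q\rangle$. Using (1), every $\pi$ therefore satisfies
$$|e(\pi)|\le8\eta K_\pi+2\eta F_0\le8\eta F(\pi)+10\eta F_0.\tag{7}$$

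**Progress in one phase.** We have $\min F_{\hat Q}\le F_{\hat Q}(\pi_{t-1})=\|\hat Q\|_1\le\rho$. Hence Step 3 and (6) give
$$F_{\hat Q}(\pi_t)\le F_{\hat Q}(\pi^*)+\eta^2\rho\le F_{\hat Q}(\pi^*)+2\eta F_0.$$
Applying (7) to $\pi_t$ and $\pi^*$,
$$F(\pi_t)\le\mathrm{OPT}+8\eta F(\pi_t)+8\eta\,\mathrm{OPT}+22\eta F_0.$$
Since $\mathrm{OPT}\le F_0$, this implies $(1-8\eta)(F(\pi_t)-\mathrm{OPT})\le38\eta F_0$. With $\eta=\xi/400$ we conclude that
$$F(\pi_t)\le\mathrm{OPT}+\frac\xi{10}F(\pi_{t-1}).$$

**Removing the additive term.** Iterate this inequality for $T=L+1$ phases, starting from $F(\pi_0)\le d^2/2=4^L/2$. The result is
$$F(\pi_T)\le\Big(1+\frac\xi9\Big)\mathrm{OPT}+\frac\xi{20}.$$
If $\mathrm{OPT}\ge1/4$, the right-hand side is at most $(1+\xi)\mathrm{OPT}$. If $\mathrm{OPT}<1/4$, then (1) gives $K(\pi_T,\pi^*)\le F(\pi_T)+\mathrm{OPT}<1$. Kendall distances are integers, so $\pi_T=\pi^*$. $\square$
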